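# Uniform Noise in Privacy-Preserving Average Consensus: A Short Proof of Small-ε Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-preserving average consensus, nodes hide their initial states by adding noise to their messages. He, Cai, Zhao, Cheng and Guan measure privacy by the probability $\delta$ of estimating an initial state within $\epsilon$. Their main theorem concerns an observer who sees only one node's broadcasts and does not know the network. It states that, among centered noises of a given variance, the uniform noise has a strictly smaller $\delta$ than any other once $\epsilon$ is small enough, depending on the competitor. We prove this by averaging a single covering inequality at a fixed $\epsilon$. The argument needs no density, no limit and no analysis of an equality case, and it gives an explicit range of $\epsilon$. We also prove the formula for $\delta$ on which the theorem rests, taking $\delta$ to be the success probability that the observer can guarantee over all networks and initial states.

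**Index Terms.** Average consensus, data privacy, disclosure probability, concentration function.

## I. Introduction

Average consensus lets the nodes of a network compute the mean of their initial states by talking to their neighbors. In its basic form it reveals those states in the first round. A common remedy is to perturb the messages. Mo and Murray [2] used correlated Gaussian noises that cancel over time, so that the exact mean is still reached. Nozari et al. [3] showed that exact averaging is incompatible with differential privacy.

He et al. [1] instead measured privacy by the probability of an $\epsilon$-accurate estimate. They expressed it as the largest mass that the first noise puts on an interval of length $2\epsilon$; see also [4]. They then concluded that, for a given variance and small $\epsilon$, uniform noise is best [1, Theorem 3.5]. Their argument works with suprema of densities and aims to exclude a strictly better competitor. Their definition of optimality asks for more: every competitor must be strictly worse for all small $\epsilon$.

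The largest mass of an interval of given length is Lévy's concentration function [5], and the full statement can be assembled from known facts. The shortest route we know has three steps.

1. Let $\epsilon\to0$ to pass from $\delta/(2\epsilon)$ to the essential supremum $M$ of the density, with $M=\infty$ if there is no density.
2. Prove $M^2\sigma^2\ge 1/12$, where $\sigma^2$ is the variance. See Bobkov and Chistyakov [6], the tail integration of Bobkov et al. [7, Proposition 2.1], or the density crossing of Gaxiola et al. [8, Theorem 3.8].
3. Show that equality forces the uniform distribution.

This route goes through densities, treats strictness separately, and does not say how small $\epsilon$ must be. The bound $\delta\ge\epsilon/\sqrt{\epsilon^2+3\sigma^2}$ of [6], [7] does hold at each $\epsilon$, but it lies below the value $\epsilon/(\sqrt3\sigma)$ that has to be exceeded.

This paper makes two contributions.

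- We replace the three steps by one inequality. A centered noise of variance $\sigma^2$ that is at least as private as the uniform one at accuracy $\epsilon$ is within mean-square distance $2\sqrt3\sigma\epsilon$ of it. The theorem follows at once, for all distributions and with an explicit threshold.
- We prove the formula for $\delta$ for all estimators based on finitely many broadcasts of one node, when the network, its size and the initial states are unknown. No lemma of [1] is therefore needed.

Section II fixes the model. Section III contains the two proofs and credits their ingredients. Section IV evaluates the threshold, and Section V concludes. The results of [1] on stronger observers and on algorithm design are not treated here.

## II. Preliminaries and Problem Formulation

### A. Average Consensus

A *network* is a connected undirected graph on $n\ge3$ nodes with a doubly stochastic matrix $W$. The diagonal of $W$ is positive, and an off-diagonal entry is positive exactly when it corresponds to an edge. In the general privacy-preserving average consensus (GPAC) algorithm of [1], the states $x(k)$ and the broadcasts $x^+(k)$ obey

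$$
x^+(k)=x(k)+\theta(k),\qquad x(k+1)=Wx^+(k). \tag{1}
$$

The joint law of the noises $\theta(k)$ does not depend on $x(0)$, and the first noise $\theta_i(0)$ of the observed node $i$ has a given distribution $\mu$. Correlations between noises are arbitrary.

### B. Privacy Definitions

At time $k$ the observer holds only

$$
\mathcal I_i^0(k)=\big(x_i^+(0),\dots,x_i^+(k)\big).
$$

As in [1], the observer knows the update rule and the noise statistics, but not the topology, the number of nodes or the initial states. In [1] this ignorance is expressed by an informal maximum-entropy assumption. We make it precise as follows, and compare the two formulations in Remark 3.2.

**Definition 2.1.** For $\epsilon>0$, the disclosure probability at time $k$ is

$$
\delta(k)=\sup_g\ \inf\ \Pr\big\{|g(\mathcal I_i^0(k))-x_i(0)|\le\epsilon\big\}.
$$

Here $g$ ranges over Borel functions, and the infimum is over all networks containing node $i$ and all $x(0)$. The algorithm provides $(\epsilon,\delta)$-data-privacy with $\delta=\delta(\mu,\epsilon)=\sup_k\delta(k)$.

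The concentration function of $\mu$ is

$$
Q(\mu,\epsilon)=\max_{t\in\mathbb R}\mu\big([t-\epsilon,t+\epsilon]\big).
$$

The maximum exists because this function of $t$ is upper semicontinuous and vanishes at infinity. The center $t$ ranges over $\mathbb R$, as in [1, Eq. (27)] and [4, Eq. (20)].

### C. Problem Formulation

Fix $\sigma>0$ and consider all distributions with mean $0$ and variance $\sigma^2$. The following is the notion of optimality in [1, Definition 3.4].

**Definition 2.2.** Such a distribution $\mu^*$ is *optimal* if, for every other such distribution $\mu$, there is an $\epsilon_1>0$ with $\delta(\mu^*,\epsilon)<\delta(\mu,\epsilon)$ for all $\epsilon\in(0,\epsilon_1]$.

We first compute $\delta$ and then find $\mu^*$.

## III. Privacy Analysis of GPAC

### A. The Disclosure Probability

The first theorem corresponds to [1, Theorems 3.1 and 3.2].

**Theorem 3.1.** *Under Definition 2.1, $\delta(k)=Q(\mu,\epsilon)$ for every $k\ge0$. Hence $\delta(\mu,\epsilon)=Q(\mu,\epsilon)$, which tends to $0$ with $\epsilon$ if $\mu$ has a density.*

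*Proof.* If $t$ attains the maximum in $Q$, the estimate $x_i^+(0)-t$ succeeds with probability $Q(\mu,\epsilon)$ on every network. Thus $\delta(k)\ge Q(\mu,\epsilon)$.

For the converse, let $i$ be an end of a path with $k+3$ nodes and edge weights $1/3$. By (1),

$$
\mathcal I_i^0(k)=z+\eta,\qquad z_\ell=(W^\ell x(0))_i\quad(0\le\ell\le k),
$$

where $\eta$ depends only on the noises, $z_0=x_i(0)$ and $\eta_0=\theta_i(0)$. The coordinate $z_\ell$ is $3^{-\ell}$ times the initial state at distance $\ell$ from $i$, plus a combination of nearer initial states. So every $z\in\mathbb R^{k+1}$ occurs for some $x(0)$.

Fix $g$, average its success probability over $z$ in the cube $C=[-r,r]^{k+1}$, and substitute $y=z+\eta$. Writing $|\cdot|$ for the volume of a set, the average equals

$$
\frac1{|C|}\,\mathbf E\int_{C+\eta}\mathbf 1\big\{|\eta_0-(y_0-g(y))|\le\epsilon\big\}\,dy
\ \le\ Q(\mu,\epsilon)+\mathbf E\,\frac{|(C+\eta)\setminus C|}{|C|}.
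$$

Indeed, for each fixed $y\in C$ the event has probability at most $Q(\mu,\epsilon)$. The last term tends to $0$ as $r\to\infty$ by bounded convergence. An infimum is at most an average, so $\delta(k)\le Q(\mu,\epsilon)$.

The last assertion holds because a continuous distribution function is uniformly continuous. ∎

**Remark 3.2.** The formulation in [1] leads to the same value. Its Definition 2.1 uses the estimates $x_i^+(k)-t$, and its assumption (9) bounds by $Q(\mu,\epsilon)$ the chance of guessing an unknown quantity that ranges over $\mathbb R$. For $k=0$, the best such estimate gives $Q(\mu,\epsilon)$. For $k\ge1$, the error contains the unknown initial state of a neighbor $l$ with coefficient $(W^k)_{il}\ge w_{ii}^{k-1}w_{il}>0$, so that assumption applies. Neither formulation asserts the formula for an observer who knows the network; see [1, Remark 3.3].

### B. Optimal Noise Distribution

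Put $a=\sqrt3\sigma$, and let $U$ have the uniform distribution $\mu^*$ on $(-a,a)$. Then

$$
\mathbf EU=0,\qquad \mathbf E|U|=a/2,\qquad \mathbf EU^2=\sigma^2,\qquad Q(\mu^*,\epsilon)\le\epsilon/a .
$$

Any distribution $\mu$ is the law of $\theta=q(U)$ for a nondecreasing function $q$, namely its rescaled quantile function

$$
q(u)=\inf\Big\{y:\mu\big((-\infty,y]\big)\ge\frac{u+a}{2a}\Big\},\qquad -a<u<a.
$$

Set $D=\mathbf E(\theta-U)^2$. If $\mu\ne\mu^*$, then $D>0$.

**Theorem 3.3.** *Let the observer be as in Section II-B, and let $\mu\ne\mu^*$ be any distribution with mean $0$ and variance $\sigma^2$. Then*

$$
\delta(\mu^*,\epsilon)\le\frac\epsilon a<\delta(\mu,\epsilon)\qquad\text{for all }\ 0<\epsilon<\frac D{2a}.
$$

*Thus the uniform distribution on $[-\sqrt3\sigma,\sqrt3\sigma]$ is optimal in the sense of Definition 2.2, with $\epsilon_1=D/(4a)$.*

*Proof.* Since $\delta=Q$, it suffices to show that $Q(\mu,\epsilon)\le\epsilon/a$ implies $D\le2a\epsilon$.

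Fix $u\in(-a,a)$. The closed interval with endpoints $q(0)$ and $q(u)$ contains $\theta$ whenever $U$ lies between $0$ and $u$, so its mass is at least $|u|/(2a)$. It is covered by at most $|q(u)-q(0)|/(2\epsilon)+1$ closed intervals of length $2\epsilon$, each of mass at most $\epsilon/a$. Therefore

$$
|u|\le|q(u)-q(0)|+2\epsilon. \tag{2}
$$

Multiply by $|u|$. Since $q$ is nondecreasing, this gives $u^2\le u\,(q(u)-q(0))+2\epsilon|u|$. Averaging over $u$ yields

$$
\sigma^2\le\mathbf E[U\theta]+a\epsilon. \tag{3}
$$

Hence $D=2\sigma^2-2\,\mathbf E[U\theta]\le2a\epsilon$. ∎

The proof applies unchanged to atomic and singular distributions. It uses the moment constraints only through $\mathbf E\theta^2\le\sigma^2$, so the conclusion holds for every $\mu\ne\mu^*$ satisfying that inequality.

### C. Further Discussion

The ingredients are classical. The covering step is the subadditivity of the concentration function [5], and quantile coupling is standard. For an independent copy $\theta'$ of $\theta$,

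$$
\mathbf E[U\theta]=\tfrac a2\,\mathbf E|\theta-\theta'|=a\big(\mathbf E\max(\theta,\theta')-\mathbf E\theta\big).
$$

So (3) is a crude lower bound for an expected maximum in terms of concentration. Allaart [9] gave a sharp bound of that kind. The inequality $D\ge0$ is the two-sample case of Plackett's bound on the mean range [10]. Averaging over a large cube, as in Theorem 3.1, is the usual flat-prior argument for location parameters [11]. None of these results is assumed in the proofs above.

The simplification comes from comparing the noise with $U$ directly, at the given $\epsilon$. The term $2\epsilon$ in (2) is kept instead of being removed by a limit. It then bounds the distance $D$, so strict inequality, uniqueness and the threshold all come from the same line.

## IV. Evaluation of the Threshold

### A. Gaussian Noise

For the Gaussian noise of [2], write $\theta=\sigma Z$ with $Z$ standard normal and $\Phi$ its distribution function. Then $U=a(2\Phi(Z)-1)$. Since $\mathbf E[Z\Phi(Z)]=1/(2\sqrt\pi)$, we get $\mathbf E[U\theta]=\sigma^2\sqrt{3/\pi}$. Theorem 3.3 shows that uniform noise is strictly better whenever

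$$
0<\epsilon<\frac{1-\sqrt{3/\pi}}{\sqrt3}\,\sigma\approx0.013\,\sigma .
$$

This range is sufficient, and we do not claim that it is the largest one.

### B. Dependence on the Competitor

No single $\epsilon_1$ works for all $\mu$. For $N\ge2$, let $\mu_N$ be uniform on $N$ equally spaced points, centered at $0$, with spacing $2a/\sqrt{N^2-1}$. Its variance is $\sigma^2$. If

$$
\frac aN<\epsilon<\frac a{\sqrt{N^2-1}},
$$

then an interval of length $2\epsilon$ contains at most one of the points. Hence

$$
\delta(\mu_N,\epsilon)=\frac1N<\frac\epsilon a=\delta(\mu^*,\epsilon).
$$

For such an $\epsilon$, the same holds for a distribution with a density: replace the atoms by sufficiently narrow uniform bumps and rescale to restore the variance. The order of the quantifiers in Definition 2.2 is therefore necessary.

## V. Conclusions

We considered an observer who sees one node's broadcasts and does not know the network. For this observer, uniform noise is strictly more private than any other centered noise of the same variance whenever $0<\epsilon<D/(2\sqrt3\sigma)$, where $D$ is the mean-square distance between the two noises under quantile coupling. This is the optimality theorem of [1] with an explicit threshold. Its proof consists of one covering and one average.

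## References

[1] J. He, L. Cai, C. Zhao, P. Cheng, and X. Guan, "Privacy-preserving average consensus: Privacy analysis and optimal algorithm design," arXiv:1609.06368.

[2] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, pp. 753–765, 2017.

[3] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, pp. 221–231, 2017.

[4] J. He, L. Cai, and X. Guan, "Preserving data-privacy with added noises: Optimal estimation and privacy analysis," arXiv:1703.06212.

[5] P. Lévy, *Théorie de l'addition des variables aléatoires*. Paris: Gauthier-Villars, 1937.

[6] S. G. Bobkov and G. P. Chistyakov, "On concentration functions of random variables," *J. Theor. Probab.*, vol. 28, pp. 976–988, 2015.

[7] S. G. Bobkov, A. Marsiglietti, and J. Melbourne, "Concentration functions and entropy bounds for discrete log-concave distributions," arXiv:2007.11030.

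[8] T. Gaxiola, J. Melbourne, V. Pigno, and E. Pollard, "Anti-concentration inequalities for log-concave variables on the real line," arXiv:2505.05793.

[9] P. C. Allaart, "Inequalities relating maximal moments to other measures of dispersion," *Statistica Neerlandica*, vol. 54, 2000.

[10] R. L. Plackett, "Limits of the ratio of mean range to standard deviation," *Biometrika*, vol. 34, pp. 120–122, 1947.

[11] M. A. Girshick and L. J. Savage, "Bayes and minimax estimates for quadratic loss functions," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.
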